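\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lO}{\mathsf{O}}
\newcommand{\lR}{\mathsf{R}}
\newcommand{\lS}{\mathsf{S}}
\newcommand{\lD}{\mathsf{D}}
\newcommand{\lI}{\mathsf{I}}

\title{Shiryaev's Rule for Hidden Markov Models:\\
Sharp Worst-Case Loss and Conditions for Exact Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Shiryaev's constant threshold rule for Bayesian quickest change detection in finite-state hidden Markov models (HMMs). The change time is geometric with parameter $\rho$, and the cost is the false alarm probability plus a multiple of the expected delay. The rule has been reported to be exactly optimal for every such model. We show that it is not, and we find its exact worst-case loss: for every delay penalty, the best threshold costs at most $(1+\rho^{-1/2})/2$ times the optimal cost, and a seven-state HMM attains this factor. For Gaussian measurements with a common covariance and affinely independent means, with every state possible at time one, we prove that the rule is exactly optimal if and only if the hidden states are independent given the change time. For scalar Gaussian measurements we give checkable conditions under which every threshold is strictly suboptimal. They hold for the example that accompanied the earlier claim whenever the delay penalty is at most $0.029$.
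\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a stream of measurements is watched in order to raise an alarm soon after its law changes, while keeping false alarms rare. Fault monitoring and industrial inspection are typical uses \cite{BN}. The measurements in such applications often depend on an unobserved operating mode, and hidden Markov models (HMMs) are the usual description of that dependence.

The Bayesian theory goes back to Shiryaev \cite{Shiryaev}. For a geometric change time, and measurements that are independent and identically distributed (i.i.d.) on each side of the change, he proved that it is optimal to stop when the posterior probability of no change first falls to a constant threshold. With dependent or non-stationary data, the optimal rules that have been found use more information. The threshold depends on the current state for observed Markov chains \cite{Yakir}, and on the phase for periodic processes \cite{Banerjee}. For HMMs, dynamic programming leads to a convex stopping set for the whole posterior vector \cite{DG,K11,K16}. It has also been pointed out, for latent factor models, that a constant threshold should not be expected to be optimal when the posterior probability is not Markov \cite{Engelund}. The guarantees for Shiryaev's rule itself in \cite{TV,FT} are asymptotic: they concern a fixed model as the false alarm probability tends to zero.

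Ford, James and Molloy \cite[Theorem~1]{FJM} stated a much stronger result, namely that Shiryaev's rule is exactly optimal for every finite-state HMM. That statement was later applied to observed Markov chains in \cite{FKTJM}. It is false (Remark~\ref{rem:error} locates the error), so it has to be replaced and cannot simply be extended. Two questions then arise: how much can a constant threshold lose, and when does it lose nothing?

In this paper we answer the first question for all HMMs, and the second for broad Gaussian classes. We keep the model, the cost and the augmented state of \cite{FJM}. With $\rho$ the parameter of the geometric prior, our contributions are:
\begin{itemize}
\item Proving that, for every delay penalty, the worst-case ratio between the cost of the best constant threshold and the optimal cost is exactly $(1+\rho^{-1/2})/2$. One randomised threshold, which does not depend on the HMM, achieves this guarantee (Theorem~\ref{thm:loss}).
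\item Proving that, for Gaussian measurements with a common covariance and affinely independent means, and with every state possible at time one, Shiryaev's rule is optimal if and only if the hidden states are independent given the change time (Theorem~\ref{thm:exact}(a),(b)).
\item Proving that no threshold is optimal for scalar Gaussian HMMs with positive transition probabilities and an invertible transition matrix, under a rank condition and a condition on one filter update (Theorem~\ref{thm:exact}(c)). We verify both conditions for the example of \cite{FJM} with delay penalty at most $0.029$.
\end{itemize}

Some of our tools come from elsewhere. Randomising a threshold to balance early against late stopping is the classical device of the ski rental problem \cite{KMMO}. Ma and Tzamos \cite{MT} treat a version of that problem with a supermartingale price, using rules that depend on the past of the price. A threshold at a geometric mean also appears in prophet problems with bounded costs \cite{LW}. The rank argument in Theorem~\ref{thm:exact}(c) is an accessibility argument of the kind used in discrete-time nonlinear control \cite{JS}.

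\section{Bayesian HMM QCD}

We recall the problem of \cite{FJM} and fix our notation.

\subsection{State and Observation Process}

A hidden process $X_k$, $k\ge0$, takes one of $N_b\ge1$ values before a change time $\nu\ge1$, and one of $N_a\ge1$ other values from time $\nu$ onwards. Its initial law $p(X_0)$ is known. The step from $X_{k-1}$ to $X_k$ is governed by a matrix $A_b$ when $k<\nu$, by $A_\nu$ when $k=\nu$, and by $A_a$ when $k>\nu$. Entry $(i,j)$ of each matrix is the probability of moving from $j$ to $i$, so columns sum to one.

We number the states $1,\dots,N$, where $N\triangleq N_b+N_a$ and the pre-change states come first. Given the states, the measurements $y_1,y_2,\dots$ are independent, and $y_k$ has density $b(\cdot,i)$ when $X_k$ is state $i$. Densities are taken with respect to a $\sigma$-finite measure, written $dy$. We abbreviate $y_{[1,k]}\triangleq(y_1,\dots,y_k)$.

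\subsection{Change Time Prior and Probability Measure}

The prior on $\nu$ is $\pi_k=\rho(1-\rho)^{k-1}$, $k\ge1$, with $\rho\in(0,1)$. Averaging the law of states and measurements over this prior gives a measure $P$, with expectation $E$. We write
\[
M_k\triangleq P(\nu>k\mid y_{[1,k]}),\qquad p_k\triangleq1-M_k
\]
for the no change posterior and its complement. Note that $P(\nu=k+1\mid y_{[1,k]})=\rho M_k$ and $E[M_k]=(1-\rho)^k$.

\subsection{Cost Formulation}

For a delay penalty $c>0$ and a stopping time $\tau\ge1$ of the measurements, let
\begin{equation}\label{eq:cost}
J(\tau)\triangleq cE[(\tau-\nu)^+]+P(\tau<\nu),\qquad J^*\triangleq\inf_\tau J(\tau).
\end{equation}
We call $\tau$ optimal if $J(\tau)=J^*$. The cost is infinite unless $\tau<\infty$ almost surely. Shiryaev's rule with threshold $h$ is
\[
\tau_h\triangleq\inf\{k\ge1:M_k\le h\}.
\]
Since $P(\tau<\nu)=\sum_{k\ge1}P(\tau\le k,\ \nu=k+1)$, conditioning on the measurements gives two forms of the cost:
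\begin{align}
J(\tau)&=E\Big[\sum_{1\le k<\tau}cp_k+M_\tau\Big]\label{eq:form1}\\
&=E\Big[\sum_{1\le k<\tau}cp_k+\sum_{k\ge\tau}\rho M_k\Big],\label{eq:form2}
\end{align}
where $M_\infty\triangleq0$.

\section{Main Results}

We first recall the augmented HMM and its optimal rule. We then find the worst-case loss of Shiryaev's rule, and finally examine when the loss is zero.

\subsection{The Augmented HMM and Its Optimal Rule}

As in \cite{FJM}, let $Z_k\in\{e_1,\dots,e_N\}\subset\R^N$ be the indicator vector of the state at time $k$. Under $P$, the pair $(Z_k,y_k)$ is an HMM with
\[
A\triangleq\begin{bmatrix}(1-\rho)A_b&0\\ \rho A_\nu&A_a\end{bmatrix},\qquad
B(y)\triangleq\operatorname{diag}\big(b(y,1),\dots,b(y,N)\big).
\]
The posterior $\hat Z_k\triangleq E[Z_k\mid y_{[1,k]}]$ is the normalisation of $G_k\hat Z_0$ \cite{EAM}, where
\[
G_k\triangleq B(y_k)A\cdots B(y_1)A,\qquad G_0\triangleq I .
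\]
Let $\mathbf 1$ be the vector of ones and $\mathbf 1_b$ the indicator vector of the pre-change states. Put $M(z)\triangleq\mathbf 1_b^\top z$ and $\bar M(z)\triangleq\mathbf 1^\top z-M(z)$, so that $M_k=M(\hat Z_k)$. We will often use
\begin{equation}\label{eq:left}
\mathbf 1^\top A=\mathbf 1^\top,\qquad \mathbf 1_b^\top A=(1-\rho)\mathbf 1_b^\top .
\end{equation}
A vector is called positive if all its entries are positive.

Suppose that $Z_0$ has law $z$. Let $V(z)$ be the infimum of $E[c\sum_{0\le k<\sigma}\bar M(Z_k)+M(Z_\sigma)]$ over finite stopping times $\sigma\ge0$ of the measurements, and let $Q(z)$ be the infimum over $\sigma\ge1$. Extend both functions to nonnegative vectors by positive homogeneity. They satisfy the standard Bellman equation \cite{Shiryaev,DG,K16}
\begin{equation}\label{eq:bellman}
V=\min\{M,Q\},\qquad Q(z)=c\bar M(z)+\int V(B(y)Az)\,dy,
\end{equation}
and $J^*=Q(\hat Z_0)$. Define
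\[
F\triangleq Q-M,\qquad h_0\triangleq\frac{c}{c+\rho}.
\]
The next lemma collects known facts, with a short proof for completeness.

\begin{lemma}\label{lem:dp}
The functions $V$, $Q$ and $F$ are concave, they are continuous on the positive vectors, and
\begin{equation}\label{eq:bounds}
c\bar M-M\le F\le c\bar M-\rho M .
\end{equation}
The rule $\tau^*\triangleq\inf\{k\ge1:F(\hat Z_k)\ge0\}$ is optimal. Every optimal $\tau$ satisfies, almost surely, $F(\hat Z_k)\le0$ for $1\le k<\tau$ and $F(\hat Z_\tau)\ge0$. In particular, an optimal rule almost surely does not stop while $M_k>h_0$.
\end{lemma}

\begin{proof}
The cost of a fixed rule is linear in $z$, so $V$ and $Q$ are concave. They are finite, and hence continuous on the open orthant. The bounds \eqref{eq:bounds} follow from \eqref{eq:left}, \eqref{eq:bellman} and $0\le V\le M$.

Write $F^+=Q-V$ and $F^-=M-V$ for the positive and negative parts of $F$. By \eqref{eq:bellman}, $J^*=E[V(\hat Z_1)]$ and $E[V(\hat Z_{k+1})\mid y_{[1,k]}]=V(\hat Z_k)+F^+(\hat Z_k)-cp_k$. Therefore
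\[
E\Big[V(\hat Z_{\tau\wedge n})+\sum_{1\le k<\tau\wedge n}cp_k\Big]
=J^*+E\sum_{1\le k<\tau\wedge n}F^+(\hat Z_k).
\]
For $\tau=\tau^*$ the last sum vanishes, so $\tau^*$ has finite expected delay and is almost surely finite. For any finite $\tau$, letting $n\to\infty$ gives
\[
J(\tau)-J^*=E\Big[\sum_{1\le k<\tau}F^+(\hat Z_k)+F^-(\hat Z_\tau)\Big].
\]
The remaining claims follow, the last because \eqref{eq:bounds} gives $F(\hat Z_k)<0$ when $M_k>h_0$.
\end{proof}

\subsection{Worst-Case Loss of Shiryaev's Rule}

It is convenient to write thresholds as $h(u)\triangleq cu/(1+cu)$ for $u>0$. Then $M_k\le h(u)$ if and only if $M_k\le u\,cp_k$. The following lemma reduces a performance guarantee for a random threshold to two scalar inequalities.

\begin{lemma}\label{lem:random}
Let $U>0$ be a random variable independent of the states and measurements, let $g(u)\triangleq P(U\ge u)$, and let $\delta\ge0$. Suppose that for all $u>0$,
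\begin{equation}\label{eq:two}
g(u)(u-1)\le\delta,\qquad (1-g(u))\Big(\frac1{\rho u}-1\Big)\le\delta .
\end{equation}
Then, for every HMM, the average of $J(\tau_{h(U)})$ over $U$ is at most $(1+\delta)J^*$.
\end{lemma}

\begin{proof}
Let $\sigma,\tau\ge1$ be stopping times with $J(\sigma)<\infty$. We compare $\tau\wedge\sigma$ with $\sigma$ using \eqref{eq:form1}. On $\{\tau=k<\sigma\}$ the two rules pay the same before time $k$. From then on the first pays $M_k$ and the second pays at least $cp_k$. Hence
\[
J(\tau\wedge\sigma)\le J(\sigma)+E\sum_{1\le k<\sigma}\ind\{\tau=k\}(M_k-cp_k)^+ .
\]
We compare $\tau$ with $\tau\wedge\sigma$ using \eqref{eq:form2}. The summands differ only when $\sigma\le k<\tau$, so
\[
J(\tau)\le J(\tau\wedge\sigma)+E\sum_{k\ge\sigma}\ind\{\tau>k\}(cp_k-\rho M_k)^+ .
\]

Now take $\tau=\tau_{h(U)}$ and average over $U$ with the measurements fixed. Suppose that $0<M_k<1$, and put $u\triangleq M_k/(cp_k)$. The event $\tau=k$ requires $U\ge u$, and the event $\tau>k$ requires $U<u$. By \eqref{eq:two}, the averages of the $k$th terms in the two sums are therefore at most
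\[
g(u)(u-1)^+\,cp_k\le\delta\,cp_k
\quad\text{and}\quad
(1-g(u))\Big(\frac1{\rho u}-1\Big)^+\rho M_k\le\delta\,\rho M_k ,
\]
respectively. If $M_k\in\{0,1\}$, both terms vanish. The average of $J(\tau_{h(U)})$ is thus at most
\[
J(\sigma)+\delta\,E\Big[\sum_{1\le k<\sigma}cp_k+\sum_{k\ge\sigma}\rho M_k\Big]=(1+\delta)J(\sigma),
\]
by \eqref{eq:form2}. Taking the infimum over $\sigma$ completes the proof.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:loss}
Fix any $c>0$ and $\rho\in(0,1)$, and let
\[
\kappa\triangleq\frac12\Big(1+\frac1{\sqrt\rho}\Big).
\]
\begin{enumerate}[(a)]
\item Every HMM has a threshold $h\in[c/(1+c),h_0]$ with $J(\tau_h)\le\kappa J^*$. Moreover, a single random threshold, whose law depends only on $c$ and $\rho$, meets this bound on average for every HMM.
\item There is an HMM with $N_b=4$, $N_a=3$ and four measurement values for which
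\[
\min_hJ(\tau_h)=\kappa J^*>0 .
\]
The ratio $\inf_hJ(\tau_h)/J^*$ also comes arbitrarily close to $\kappa$ for HMMs of this size in which all entries of $A_b$, $A_\nu$, $A_a$ and all measurement probabilities are positive.
\item The threshold $h=c/(c+\sqrt\rho)$ gives $J(\tau_h)\le\rho^{-1/2}J^*$ for every HMM. No deterministic threshold chosen from $c$ and $\rho$ alone guarantees a smaller factor.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $s\triangleq\rho^{-1/2}>1$.

\emph{Part (a).} Put $\delta\triangleq\kappa-1=(s-1)/2$ and $U\triangleq\min\{s^2,\,1+\delta/W\}$, where $W$ is uniform on $(0,1)$. Then $g(u)=1$ for $u\le\kappa$, $g(u)=\delta/(u-1)$ for $\kappa<u\le s^2$, and $g(u)=0$ for $u>s^2$. The first inequality in \eqref{eq:two} is immediate. The second is immediate for $u\le\kappa$ and for $u>s^2$, and for the remaining $u$ it follows from the identity
\[
\delta-\Big(1-\frac{\delta}{u-1}\Big)\Big(\frac{s^2}{u}-1\Big)=\frac{\kappa\,(u-s)^2}{u(u-1)} .
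\]
Lemma~\ref{lem:random} bounds the average cost by $\kappa J^*$. Some value of $U$ does at least as well as the average, and $1\le U\le s^2$ gives $c/(1+c)\le h(U)\le h_0$.

\emph{Part (b), equality.} Let $m\triangleq h(s)$ and $p\triangleq1-m$, so that $m=s\,cp$. Take weights $q_\lR,q_\lS\ge0$ with $q_\lR+q_\lS=\rho(1-\rho)$. The measurement values are $\lO,\lR,\lS,\lD$. The pre-change states are $b_\lI,b_\lO,b_\lR,b_\lS$, the post-change states are $a_\lR,a_\lS,a_\lD$, and $X_0=b_\lI$. Each state emits its subscript, except that $b_\lI$ emits $\lO$. The transitions are as follows.
\begin{itemize}
\item Under $A_b$, state $b_\lI$ moves to $b_\lR$ with probability $q_\lR m/(1-\rho)$, to $b_\lS$ with probability $q_\lS m/(1-\rho)$, and otherwise to $b_\lO$. States $b_\lR$ and $b_\lO$ move to $b_\lO$, and $b_\lS$ stays where it is.
\item Under $A_\nu$, state $b_\lI$ moves to $a_\lR$ with probability $q_\lR p/\rho$, to $a_\lS$ with probability $q_\lS p/\rho$, and otherwise to $a_\lD$. The other pre-change states move to $a_\lD$.
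\item Under $A_a$, state $a_\lS$ stays where it is with probability $1-\rho$ and otherwise moves to $a_\lD$. States $a_\lR$ and $a_\lD$ move to $a_\lD$.
\end{itemize}
The measurement $\lO$ gives $M_k=1$ and is followed only by $\lO$ or $\lD$. The measurement $\lD$ gives $M_k=0$. The events $y_1=\lR$ and $y_1=\lS$ have probabilities $q_\lR$ and $q_\lS$, and both give $M_1=m$. After $\lR$, the next measurement is $\lO$ or $\lD$ and reveals whether the change has happened. After $\lS$, the next measurement is $\lS$ with probability $1-\rho$, leaving the posterior at $m$, and otherwise it is $\lD$. Hence
\begin{equation}\label{eq:thr}
J(\tau_h)=\begin{cases}
cp\,(q_\lR+s^2q_\lS),&0\le h<m,\\
cp\,s\,(q_\lR+q_\lS),&m\le h<1 .
\end{cases}
\end{equation}
Thresholds $h<0$ have infinite cost, and thresholds $h\ge1$ have cost $1-\rho$, which exceeds the second value in \eqref{eq:thr}.

Let $\sigma$ stop at time $1$ if $y_1=\lS$, and otherwise at the first $\lD$. Then
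\begin{equation}\label{eq:sig}
J(\sigma)=cp\,(q_\lR+sq_\lS).
\end{equation}
Choose $q_\lR=sq_\lS$. Both values in \eqref{eq:thr} equal $cp\,q_\lS\,s(s+1)$, while $J(\sigma)=2cp\,q_\lS\,s$. So $\min_hJ(\tau_h)=\kappa J(\sigma)$, and part (a) forces $J(\sigma)=J^*$.

\emph{Part (b), positive models.} Keep $q_\lR=sq_\lS$. In the probabilities of entering $b_\lR$ and $a_\lR$, replace $m$ and $p$ by $m'$ and $p'\triangleq1-m'$, where $m'$ is slightly less than $m$. Then mix each column of $A_b,A_\nu,A_a$, and each measurement law, with the uniform law, using weight $\varepsilon>0$. As $\varepsilon\to0$, the probability of each finite word of measurements converges. So does the posterior after each word of positive limiting probability. Put $h'\triangleq(m+m')/2$. The $o(1)$ terms below refer to $\varepsilon\to0$ and are uniform in $h$.

Suppose that $h\ge h'$. For small $\varepsilon$ the rule stops at time $1$ on $\{y_1=\lR\}$, which contributes $q_\lR m'-o(1)$ to the cost. By \eqref{eq:form2}, the contribution of $\{y_1=\lS\}$ under any rule is at least
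\[
E\Big[\ind\{y_1=\lS\}\Big(M_1-\sum_{k\ge1}(\rho M_k-cp_k)^+\Big)\Big].
\]
In the limiting model every term of the sum vanishes on this event, because $M_k\in\{0,m\}$ and $\rho m<cp$. The $k$th term has mean at most $\rho(1-\rho)^k$ for every $\varepsilon$. By dominated convergence,
\[
J(\tau_h)\ge q_\lR m'+q_\lS m-o(1).
\]

Suppose instead that $h<h'$. The event $\{y_1=\lR\}$ contributes at least $q_\lR\min\{m',cp'\}-o(1)$. For fixed $n$ and small $\varepsilon$, the rule does not stop during an initial run of up to $n$ measurements $\lS$. So $\{y_1=\lS\}$ contributes at least $q_\lS\,cp\sum_{k=1}^n(1-\rho)^{k-1}-o(1)$. Since $n$ is arbitrary,
\[
J(\tau_h)\ge q_\lR\min\{m',cp'\}+q_\lS\,cp\,s^2-o(1).
\]

Finally, $J(\sigma\wedge n)$ is continuous in $\varepsilon$, and at $\varepsilon=0$ it is at most $q_\lR cp'+q_\lS m+(1-\rho)^n$. Hence $J^*\le q_\lR cp'+q_\lS m+o(1)$. As $m'\uparrow m$, the two lower bounds tend to the two values in \eqref{eq:thr} and this upper bound tends to \eqref{eq:sig}. The ratio therefore approaches $\kappa$.

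\emph{Part (c).} The constant $U=s$ satisfies \eqref{eq:two} with $\delta=s-1$, and $h(s)=c/(c+\sqrt\rho)$. This gives the bound. For sharpness, use the unperturbed model of part (b), with $q_\lS=0$ if $h\ge m$ and with $q_\lR=0$ if $h<m$. In both cases the costs computed there give $J(\tau_h)\ge sJ(\sigma)\ge sJ^*$.
\end{proof}

\begin{remark}\label{rem:error}
The proof of \cite[Theorem~1]{FJM} rests on a lemma which asserts that $V(\hat Z_k)$ depends only on $M_k$. In the model of part (b), $y_1=\lR$ and $y_1=\lS$ give the same $M_1$, yet the values of $V$ are $cp$ and $cp/\sqrt\rho$. The argument for that lemma takes the identity $E[M(Z_\ell)\mid\hat Z_k]=(1-\rho)^{\ell-k}M_k$, which holds for deterministic $\ell\ge k$, and uses it at times selected by a stopping rule. That step is not valid, because the decision to stop is correlated with the hidden state.
\end{remark}

\begin{remark}\label{rem:general}
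The upper bounds in Theorem~\ref{thm:loss} make no use of the Markov structure. They hold for arbitrarily dependent measurements and any change time with $r_k\triangleq P(\nu=k+1\mid y_{[1,k]})\ge\rho M_k$ for all $k$. Indeed, \eqref{eq:form2} then holds with $r_k$ in place of $\rho M_k$, and the proof of Lemma~\ref{lem:random} goes through because $(cp_k-r_k)^+\le(cp_k-\rho M_k)^+$ and $\delta\rho M_k\le\delta r_k$. This covers the generalised HMMs of \cite{FT}. It also covers the state dependent priors suggested in \cite{FJM}, whenever the change probabilities are at least $\rho$.
\end{remark}

\subsection{Exact Optimality of Shiryaev's Rule}

We now ask when the loss is zero. The idea is that an optimal constant threshold makes part of the stopping boundary flat. By concavity, the filter must then map the threshold hyperplane into itself, which is a strong algebraic restriction.

For $h\in(0,1)$ define
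\[
w\triangleq\mathbf 1_b-h\mathbf 1,\qquad H\triangleq\{z\in\R^N:w^\top z=0\}.
\]
We call a nonnegative vector $z$ \emph{live} if $w^\top z>0$. This means that, after normalisation, its no change posterior exceeds $h$. The \emph{successors} of $z$ are the vectors $B(y)Az$. Let $\cO$ be the interior in $\R^N$ of the cone
\[
\mathcal R\triangleq\{\lambda G_k\hat Z_0:\ \lambda>0,\ k\ge1,\ G_j\hat Z_0\text{ is live for }1\le j<k\},
\]
where $y_{[1,k]}$ ranges over all words. Up to scaling, $\mathcal R$ consists of the posteriors that $\tau_h$ can encounter.

\begin{lemma}\label{lem:flat}
Suppose that the measurement densities are positive and continuous on $\R^d$, that $A\hat Z_0$ is positive, and that $\tau_h$ is optimal for some $h\in(0,1)$.
\begin{enumerate}[(i)]
\item On $\cO$, the functions $F(z)$ and $-w^\top z$ have the same sign and the same zeros.
\item Let $z\in\cO\cap H$ and let $y_{[1,n]}$ be a word with $n\ge1$. If $G_jz$ is a live point of $\cO$ for $1\le j<n$, and $G_nz\in\cO\cap H$, then $G_nH\subseteq H$.
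\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A$ has no zero row, so successors of positive vectors are positive, and all points of $\mathcal R$ are positive.

(i) Let $z=G_k\hat Z_0$ be as in the definition of $\mathcal R$. If $w^\top z>0$, then $\tau_h>k$ on a neighbourhood of the word $y_{[1,k]}$. Every such neighbourhood has positive probability, so Lemma~\ref{lem:dp} and continuity give $F(z)\le0$. If $w^\top z<0$, then $\tau_h=k$ on a neighbourhood of the word, and similarly $F(z)\ge0$. By continuity, $F=0$ on $\cO\cap H$.

Conversely, let $z\in\cO$ with $F(z)=0$, and let $z(t)$ be $z$ with its pre-change entries multiplied by $t\ge0$. The function $F(z(t))$ is concave, is positive at $t=0$ by \eqref{eq:bounds}, and vanishes at $t=1$. It is therefore positive for $t<1$ and negative for $t>1$. So $F$ takes both signs in every neighbourhood of $z$, which by the previous paragraph forces $z\in H$.

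(ii) Suppose that $Q$ is affine on a convex set $K'$ of positive vectors. We claim that $V(B(y)A\,\cdot\,)$ is then affine on $K'$ for every $y$. Each of these functions is concave, and by \eqref{eq:bellman} their integral over $y$ is affine on $K'$. For two given points of $K'$ and a given convex combination of them, the gap in the concavity inequality is nonnegative, is continuous in $y$, and has integral zero. It vanishes for every $y$, which proves the claim.

Choose a convex, relatively open neighbourhood $K$ of $z$ in $H$, so small that $G_jK\subset\cO$ for $0\le j\le n$ and $G_jK$ consists of live points for $1\le j<n$. By (i), $Q=M$ on $K$, and $Q=V$ on $G_jK$ for $1\le j<n$. Applying the claim $n$ times shows that $V(G_n\,\cdot\,)$ is affine on $K$.

The affine function $(V-M)(G_n\,\cdot\,)$ is nonpositive on $K$ and is zero at the relative interior point $z$, so it is zero on $K$. Thus $F\ge0$ on $G_nK$, and (i) gives $w^\top G_nz'\le0$ for all $z'\in K$. This linear function of $z'$ is also zero at $z$. It therefore vanishes on $K$, and hence on $H$.
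\end{proof}

For scalar Gaussian measurements with state means $\mu_1,\dots,\mu_N$ and invertible $A$, let $D\triangleq\operatorname{diag}(\mu_1,\dots,\mu_N)$ and $C\triangleq A^{-1}DA$. We will use two conditions.
\begin{itemize}
\item[(R)] At least three of the means are distinct and, for every $x\in\R^N$ without zero entries, the vector $x$ and the vectors $B(y)^{-1}CB(y)x$, $y\in\R$, span $\R^N$.
\item[(L)] From every probability vector $z$ with $M(z)=h_0$, some measurement value leads to a no change posterior greater than $h_0$.
\end{itemize}
Entry $(i,j)$ of $B(y)^{-1}CB(y)$ is a positive constant times $C^{i,j}e^{(\mu_j-\mu_i)y}$ when the variance is one. Distinct exponentials are linearly independent, so the span in (R) contains the coefficient vector of each exponential in $B(y)^{-1}CB(y)x$. We use this to check (R).

Our second main result is the following.

\begin{theorem}\label{thm:exact}
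Fix $c>0$, $\rho\in(0,1)$ and the initial law $p(X_0)$.
\begin{enumerate}[(a)]
\item If each of $A_b$, $A_\nu$ and $A_a$ has identical columns, then $\tau_h$ is optimal for some $h$, whatever the measurement densities.
\item Suppose that the measurements are Gaussian in $\R^d$, with a common nonsingular covariance and $N$ affinely independent means, and that every state has positive probability at time $1$. Then $\tau_h$ is optimal for some $h$ if and only if each of $A_b$, $A_\nu$ and $A_a$ has identical columns, that is, if and only if $X_1,X_2,\dots$ are independent given $\nu$.
\item Suppose that the measurements are scalar Gaussian with unit variance, that all entries of $A_b$, $A_\nu$ and $A_a$ are positive, and that $A_b$ and $A_a$ are invertible. If \textup{(R)} and \textup{(L)} hold, then $J(\tau_h)>J^*$ for every $h$.

Condition \textup{(R)} holds whenever $N\ge3$ and the differences $\mu_i-\mu_j$, $i\ne j$, are all distinct. In that case \textup{(L)} holds for every $c$ if the smallest or the largest mean belongs to a pre-change state.
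\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} This is Shiryaev's argument \cite{Shiryaev}. For a probability vector $z$, the vector $Az$ depends only on $M(z)$. By \eqref{eq:bellman}, $F(z)=f(M(z))$ for some concave function $f$ on $[0,1]$. By \eqref{eq:bounds}, $f\ge0$ on $[0,c/(1+c)]$ and $f<0$ on $(h_0,1]$. So $\{f\ge0\}$ is an interval $[0,h]$, and $\tau^*=\tau_h$.

\emph{Part (b).} Sufficiency is part (a). Identical columns are equivalent to conditional independence of the states, as one sees by considering $(X_1,X_2)$ given $\nu=1$, $\nu=2$ and $\nu=3$, since every state is possible at time $1$.

Suppose that $\tau_h$ is optimal. The map $y\mapsto(\log b(y,i)-\log b(y,1))_{i=2}^N$ is affine and, by affine independence, onto $\R^{N-1}$. Up to a scalar, $B(y)$ therefore ranges over all diagonal matrices with positive diagonal. Hence $\hat Z_1$ ranges over all positive probability vectors. We cannot have $h\le0$, since the rule would never stop. We cannot have $h\ge1$, since it would stop at time $1$, where $M_1>h_0$ with positive probability. So Lemma~\ref{lem:flat} applies, and $\cO$ is the whole positive orthant.

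Fix a positive $z\in H$ and any $z'\in H$. Lemma~\ref{lem:flat}(ii) with $n=1$ shows that, for every positive $\xi\in\R^N$,
\[
\sum_i\xi^iw^i(Az)^i=0\quad\Longrightarrow\quad\sum_i\xi^iw^i(Az')^i=0 .
\]
The numbers $w^i(Az)^i$ take both signs, so the positive $\xi$ that satisfy the left side form a nonempty relatively open subset of a hyperplane. As $w$ has no zero entry, $Az'$ must be a multiple of $Az$. Thus $A$ maps the hyperplane $H$ into a line, and $A$ has rank at most two. By \eqref{eq:left}, its row space is then spanned by $\mathbf 1^\top$ and $\mathbf 1_b^\top$. Every row of $A$ is therefore constant on the pre-change columns and constant on the post-change columns, as required.

\emph{Part (c).} Here $A$ is invertible and $A\hat Z_0$ is positive. Suppose that $\tau_h$ is optimal. We reach a contradiction in five steps, and then verify the sufficient conditions for (R) and (L).

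\emph{Step 1: we have $0<h\le h_0$, and every nonzero $z\ge0$ with $w^\top z\ge0$ has a live successor.}
Removing post-change mass from $z$ can only raise the no change posterior of a successor. So (L) implies that, from any probability vector with $M(z)\ge h_0$, some measurement gives a posterior above $h_0$.

Suppose that $h>h_0$. On $\{\tau_h>k\}$, with $k\ge0$, the possible values of $M_{k+1}$ form an interval that contains a point above $h_0$. If this interval also contained a point at or below $h_0$, then $M_{k+1}\in(h_0,h)$ would have positive conditional probability. By Lemma~\ref{lem:dp}, the rule almost surely does not stop above $h_0$. Hence $M_{k+1}>h_0$ almost surely on $\{\tau_h>k\}$, and for the same reason the rule does not stop at $k+1$. It then never stops, which is impossible. It also never stops if $h\le0$. So $0<h\le h_0$.

It remains to find a live successor when $z$ is a probability vector with $h\le M(z)<h_0$. Write $\phi\triangleq\bar M/M$. Multiply the post-change entries of $z$ by some $t\in(0,1)$ to get a vector $\tilde z$ whose normalised posterior is $h_0$, and take $y$ from (L) for $\tilde z$. We have $M(B(y)Az)=M(B(y)A\tilde z)$ and $z\le\tilde z/t$. Therefore
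\[
\phi(B(y)Az)\le\phi(B(y)A\tilde z)/t<\phi(\tilde z)/t=\phi(z),
\]
so this successor is live.

\emph{Step 2: $\cO$ contains a live point.}
Since $\frac{d}{dy}B(y)=(D-yI)B(y)$, the derivative of the map $(\lambda,y_{[1,k]})\mapsto\lambda G_k\hat Z_0$ has range $G_kT_k$, where
\[
T_k\triangleq\operatorname{span}\big(\{\hat Z_0\}\cup\{G_j^{-1}CG_j\hat Z_0:0\le j<k\}\big).
\]
The space $T_k$ depends only on $y_1,\dots,y_{k-1}$. Fix these values and put $x\triangleq AG_{k-1}\hat Z_0$, which is positive. The invertible matrix $AG_{k-1}$ maps $\hat Z_0$ to $x$, and maps $G_k^{-1}CG_k\hat Z_0$ to $B(y_k)^{-1}CB(y_k)x$. So by (R), if $T_k\ne\R^N$, we can choose $y_k$ to make $T_{k+1}$ strictly larger than $T_k$. Hence $T_N=\R^N$ for some word of length $N$, and by analyticity for a dense set of such words.

The words for which $G_1\hat Z_0,\dots,G_N\hat Z_0$ are all live form an open set, which is nonempty by Step~1. Choose one of them with $T_N=\R^N$. The map is a submersion there, so $G_N\hat Z_0$ is a live point of $\cO$.

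\emph{Step 3: some $z\in\cO\cap H$ has all its successors in $\cO$.}
Each $B(y)A$ is an open map that sends live points of $\mathcal R$ into $\mathcal R$. Therefore
\begin{equation}\label{eq:succ}
\text{all successors of a live point of $\cO$ lie in $\cO$.}
\end{equation}
Suppose that $\cO\cap H$ is empty. By Step~1 and the intermediate value theorem, every successor of a live point of $\cO$ is then a live point of $\cO$. A filter started at such a point would keep its no change posterior above $h$ forever. This is impossible, because the mean of that posterior tends to zero. So $\cO\cap H$ is a nonempty relatively open subset of $H$.

By \eqref{eq:left}, $w^\top=v^\top A$ with $v\triangleq\mathbf 1_b/(1-\rho)-h\mathbf 1$. The vector $v$ has no zero entry and $D$ is not scalar, so $v^\top DA$ is not a multiple of $w^\top$. We can therefore choose $z\in\cO\cap H$ with $v^\top DAz\ne0$.

Put $z_t\triangleq A^{-1}e^{-tD}Az$. The function $w^\top z_t=v^\top e^{-tD}Az$ has a simple zero at $t=0$, so $z_t$ is a live point of $\cO$ for some small $t$. For every $y$, the vector $B(y)Az$ is a positive multiple of $B(y+t)Az_t$. It lies in $\cO$ by \eqref{eq:succ}.

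\emph{Step 4: the filter returns to $H$ along a curve of words.}
For any positive $z'\in H$, \eqref{eq:left} gives
\[
\int w^\top B(y)Az'\,dy=w^\top Az'=-\rho M(z')<0,
\]
so $z'$ has a successor on the negative side of $H$. Take $z$ from Step~3. The function $y\mapsto w^\top B(y)Az$ then takes both signs, so it is positive on an open interval with a zero $y_0$ as an endpoint.

The vector $B(y_0)Az$ lies in $H$ and so has a successor on the negative side. By continuity, the same holds for $B(y_1)Az$ for all $y_1$ in some open interval $\mathcal I$, adjacent to $y_0$, on which $B(y_1)Az$ is live. These vectors lie in $\cO$ by Step~3 and have live successors by Step~1. Thus for each $y_1\in\mathcal I$ there is a $y_2$ with $B(y_2)AB(y_1)Az\in H$, and this point lies in $\cO$ by \eqref{eq:succ}.

By Lemma~\ref{lem:flat}(ii), $w^\top B(y_2)AB(y_1)A$ is a multiple of $w^\top=v^\top A$, and the multiple is nonzero by invertibility. With $\ell(y)\triangleq v^\top B(y)^{-1}$, we conclude that
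\begin{equation}\label{eq:curve}
\ell(y_1)=\gamma(y_1)\,w^\top B(y_2(y_1))\,A,\qquad y_1\in\mathcal I,
\end{equation}
for some scalars $\gamma(y_1)\ne0$.

\emph{Step 5: \eqref{eq:curve} contradicts \textup{(R)}.}
Multiply \eqref{eq:curve} on the right by $A^{-1}$ and take the ratio of two entries with different means. This shows that $y_2$ is a smooth function of $y_1$, and hence so is $\gamma$. Differentiating \eqref{eq:curve} then gives
\[
\ell D+y_2'\,\ell C\in\operatorname{span}\{\ell\}.
\]
The row vector $\ell$ has no zero entry, so $\ell D\notin\operatorname{span}\{\ell\}$. Hence $y_2'\ne0$ and $\ell C\in\operatorname{span}\{\ell,\ell D\}$. Multiplying on the right by $B(y_1)$ yields
\begin{equation}\label{eq:span}
v^\top B(y)^{-1}CB(y)\in\operatorname{span}\{v^\top,v^\top D\},\qquad y\in\mathcal I .
\end{equation}

A nonzero vector in this span has entries $v^i(\alpha+\beta\mu_i)$ with $(\alpha,\beta)\ne(0,0)$. Since three of the means are distinct, at least two of these entries are nonzero. So the span contains no $e_i^\top$, and the subspace $\{x:v^\top x=v^\top Dx=0\}$ lies in no coordinate hyperplane. This subspace therefore contains a vector $x$ without zero entries. By \eqref{eq:span}, $v^\top B(y)^{-1}CB(y)x=0$ on $\mathcal I$, and by analyticity on all of $\R$. Also $v^\top x=0$. Thus $v\ne0$ is orthogonal to all the vectors in (R), which is the desired contradiction.

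\emph{The sufficient conditions.}
Let $N\ge3$ and let the differences be distinct. The means are then distinct, and each off-diagonal entry of $B(y)^{-1}CB(y)$ has its own exponential. The span in (R) thus contains $e_i$ whenever row $i$ of $C$ has a nonzero off-diagonal entry.

If row $i$ has no such entry, then $e_i^\top A^{-1}$ is a left eigenvector of $D$, and so is a multiple of some $e_l^\top$. Row $l$ of $A$ is then a multiple of $e_i^\top$. By positivity of $A_b$, $A_\nu$ and $A_a$, this can happen only if $N_b=1$ and $i=l=1$. So the span contains every $e_i$ except possibly $e_1$. It also contains $x$, whose first entry is nonzero, and (R) follows.

Finally, suppose that the largest mean belongs to a pre-change state. That state has positive probability under $Az$ whenever $M(z)>0$, so the updated no change posterior tends to one as $y\to+\infty$. This gives (L) for every $c$. For the smallest mean, let $y\to-\infty$.
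\end{proof}

\begin{remark}
Condition (L) cannot simply be dropped. If the means are distinct and both extreme means belong to post-change states, then $\sup_{y_1}M_1<1$. For large $c$ we then always have $M_1\le c/(1+c)$. By Lemma~\ref{lem:dp}, the threshold $c/(1+c)$, which stops at time $1$, is optimal.
\end{remark}

\section{Example}

We apply Theorem~\ref{thm:exact}(c) to the example of \cite{FJM}. It has $\rho=0.0005$,
\[
A_b=\begin{bmatrix}0.99&0.01\\0.01&0.99\end{bmatrix},\quad
A_\nu=\begin{bmatrix}0.999&0.999\\0.0005&0.0005\\0.0005&0.0005\end{bmatrix},\quad
A_a=\begin{bmatrix}0.90&0.05&0.05\\0.05&0.90&0.05\\0.05&0.05&0.90\end{bmatrix},
\]
and unit variance Gaussian measurements with means $(\mu_1,\dots,\mu_5)=(1,\,1.2,\,1,\,1.2,\,2.5)$. Some means coincide, so we check (R) directly.

Both $A_b$ and $A_a$ have the form $\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/n$, with $(\theta,n)=(0.98,2)$ and $(0.85,3)$ respectively. The inverse of such a matrix is $\theta^{-1}(I-(1-\theta)\mathbf 1\mathbf 1^\top/n)$. The matrix $C$ is block lower triangular, and for $i\ne j$ in the same block,
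\[
C^{i,j}=\frac{1-\theta}{n\theta}\big(\mu_i-\theta\mu_j-(1-\theta)\bar\mu\big),
\]
where $\bar\mu$ is the average mean in that block. For $(i,j)=(1,2),(2,1),(3,5),(4,5)$, the bracket equals $-0.198$, $0.198$, $-1.36$, $-1.16$, so these four entries are nonzero.

Let $x$ have no zero entry, and expand $B(y)^{-1}CB(y)x$ in exponentials. The coefficients of $e^{1.5y}$ and $e^{1.3y}$ are nonzero multiples of $e_3$ and $e_4$. Modulo $e_3$ and $e_4$, the coefficients of $e^{0.2y}$ and $e^{-0.2y}$ are nonzero multiples of $e_1$ and $e_2$. Together with $x$, these four vectors span $\R^5$. So (R) holds.

For (L), take $y=1.1$. States $1$ to $4$ have the same likelihood there, which we scale to one. State $5$ then has likelihood $e^{-0.975}<0.4$. Every column of $A_a$ gives probability at least $0.05$ to state $5$. Starting from a probability vector with no change posterior $M$, the updated pre-change mass is therefore $(1-\rho)M$, and the updated post-change mass is at most $\rho M+0.97(1-M)$. The posterior increases if
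\[
\rho M<(0.03-\rho)(1-M).
\]
At $M=h_0$ we have $\rho M=c(1-M)$, so (L) holds for $c<0.0295$.

Consequently, in this example every constant threshold is strictly suboptimal, for every initial law and every delay penalty $0<c\le0.029$.

\section{Discussion}

Theorem~\ref{thm:loss} replaces the factor one asserted in \cite{FJM} by the true factor $(1+\rho^{-1/2})/2$. This factor is exact for every $c$ and $\rho$, and it is unbounded as changes become rare. By Remark~\ref{rem:general}, no form of dependence is worse for a constant threshold than a seven-state HMM. There is no conflict with the asymptotic optimality results of \cite{TV,FT}, which hold the model fixed, whereas our extremal model depends on $c$.

Theorem~\ref{thm:exact} shows that strict suboptimality is not confined to specially built models. In the Gaussian class of part (b), any memory in the hidden chain destroys exact optimality, and the full posterior rule $\tau^*$ of Lemma~\ref{lem:dp} beats every threshold. The theorem does not classify all HMMs, and it does not measure the loss in a particular model such as the example above. Both remain open here.

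\end{document}
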